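# MERGING A FAMILY OF MONOTONE VARIATIONAL INEQUALITIES INTO ONE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask when the common solutions of a family of monotone Lipschitz variational inequalities are the solutions of one such inequality over the same set. All operators are defined on the whole space, and a common solution is assumed to exist. In a 2-uniformly convex Banach space, every countable family can be replaced by one operator with the same solutions and the same bounded sequences of approximate solutions. If such a space has density at least $2^{\aleph_0}$, the solution sets of arbitrary families can be matched if and only if it is isomorphic to a Hilbert space. For every $q>2$, there is a $q$-uniformly convex and uniformly smooth space in which even two affine operators cannot be replaced by one.

**Keywords:** Monotone map, Lipschitz map, common solution, 2-uniformly convex space, Rademacher type.

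## 1. INTRODUCTION

Throughout, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. An operator $A:E\to E^*$ is

- *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in E$;
- *$L$-Lipschitz* if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in E$.

We write $VI(C,A)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. These are the zeros of the *gap*
$$g_A(x)=\sup\{\langle Ax,x-y\rangle:\ y\in C,\ \|y-x\|\le1\},\qquad x\in C.$$
An *approximating sequence* for $A$ is a bounded sequence $\{x_n\}\subset C$ with $g_A(x_n)\to0$.

Kohsaka and Takahashi [10] showed that countably many relatively nonexpansive maps with a common fixed point can be replaced by a single one. Minjibir, Osisiogu and Nnyaba [12] proved a strong convergence theorem for one relatively nonexpansive map and one monotone Lipschitz operator in a 2-uniformly convex and uniformly smooth space. To pass to families, the proof of their Theorem 2 uses an operator $A$ with
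$$VI(C,A)=\bigcap_i VI(C,A_i).\tag{1}$$
No such operator is constructed there, and the lemma quoted from [10] concerns only fixed points. This suggests the following question.

**Question.** *Given monotone Lipschitz operators $A_i:E\to E^*$ with a common solution, is there a monotone Lipschitz $A:E\to E^*$ satisfying (1)? Does the answer depend on 2-uniform convexity?*

We say that such an $A$ *merges* the family. It merges the family *stably* if, in addition, its approximating sequences are exactly those that are approximating for every $A_i$.

Convex combinations merge finitely many inverse strongly monotone operators. They fail for monotone ones, as a right-angle rotation of the plane and its negative show. Ha *et al.* [8] discuss the corresponding failure for equilibrium problems. Boudou *et al.* [2] proved that, in $\mathbb R^d$ with $d>1$, a rule that combines the values $A_ix$ and always preserves monotonicity must be affine with nonnegative weights. Censor, Gibali and Reich [4] treat common solutions by passing to a product space.

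In a Hilbert space, (1) is solved by $I-P_Z$, where $P_Z$ is the projection onto the common solution set $Z$. In a separable space it is solved by the idea of Azagra and Ferrera [1]: write $Z=\bigcap_n\{x:\langle h_n,x\rangle\le\beta_n\}$ with $\|h_n\|\le1$, and put
$$Ax=\sum_n2^{-n}(\langle h_n,x\rangle-\beta_n)_+\,h_n.\tag{2}$$
This compact operator need not merge stably (Example 1). Distance functions do not settle the matter either, since the derivative of $\|\cdot\|^2$ is not Lipschitz on $\ell_p$ for $1<p<2$.

We answer the Question as follows.

1. If $E$ is 2-uniformly convex, every countable family with a common solution can be merged stably, with an explicit estimate for the gaps (Theorem 1).
2. If $E$ is 2-uniformly convex and has density at least $2^{\aleph_0}$, then all families with a common solution can be merged if and only if $E$ is isomorphic to a Hilbert space (Theorem 2).
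3. Let $q>2$ and $1/p+1/q=1$. On $\ell_p\oplus\ell_q$ there are two affine monotone operators with a common solution that cannot be merged stably. On $\ell_p(\Gamma)\oplus\ell_q(\Gamma)$, with $|\Gamma|=2^{\aleph_0}$, there are two that cannot be merged at all (Theorem 3).

## 2. PRELIMINARY

**Lemma 1** (Xu [13])**.** *$E$ is 2-uniformly convex if and only if there is $c\in(0,1]$ such that, for all $x,y\in E$ and $t\in[0,1]$,*
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-c\,t(1-t)\|x-y\|^2.\tag{3}$$

Such a space is reflexive. Let $\varepsilon_j$ be independent uniform signs. A space has *type 2* if $\mathbb E\|\sum_j\varepsilon_jy_j\|$ is bounded over all finite systems with $\sum_j\|y_j\|^2=1$. The space $\ell_p$, $1<p<2$, does not have type 2. Iterating (3) gives $\mathbb E\|\sum_j\varepsilon_jy_j\|^2\ge c\sum_j\|y_j\|^2$, so a 2-uniformly convex space has *cotype 2*.

**Lemma 2** (Kwapień [11])**.** *A Banach space of type 2 and cotype 2 is isomorphic to a Hilbert space.*

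**Lemma 3** (see [6, Chapter 13])**.** *Every separable subspace of a reflexive space lies in a separable complemented subspace. Every reflexive space has a Markushevich basis, that is, a biorthogonal system $(w_\alpha,w_\alpha^*)$ whose vectors have dense span and whose functionals separate points.*

We also use Minty's classical fact that $VI(C,A)$ is closed and convex when $A$ is monotone and continuous. The next lemma is an operator form of the standard argument that smoothness implies type (compare [5]).

**Lemma 4.** *Let $A:E\to E^*$ be $L$-Lipschitz and $\xi=\sum_j\varepsilon_jy_j$. Then*
$$\mathbb E\langle A\xi,\xi\rangle\le L\sum_j\|y_j\|^2.\tag{4}$$
*If also $A$ is monotone, $A0=0$ and $\beta:=\inf_{\|w\|=2}\langle Aw,w\rangle>0$, then $E$ has type 2.*

*Proof.* Reversing the $j$-th sign gives
$$\mathbb E\,\varepsilon_j\langle A\xi,y_j\rangle=\tfrac12\mathbb E\,\varepsilon_j\langle A\xi-A(\xi-2\varepsilon_jy_j),y_j\rangle\le L\|y_j\|^2,$$
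and summing gives (4). Under the further assumptions, monotonicity along rays gives $\langle Aw,w\rangle\ge\beta(\|w\|/2-1)$ for all $w$. Hence $\mathbb E\|\xi\|\le2+2L/\beta$ whenever $\sum_j\|y_j\|^2=1$. □

It is well known that $A$ is affine if both $A$ and $-A$ are monotone. We need a version for sets without interior.

**Lemma 5.** *Let $A:E\to E^*$ be monotone and Lipschitz. Let $M$ be a convex set with $\langle Ax-Ay,x-y\rangle=0$ for all $x,y\in M$. Then $A$ is affine on $M$.*

*Proof.* Let $x_t=x+tz$, $0\le t\le1$, be a segment in $M$. Then $\langle Ax_t,z\rangle$ does not depend on $t$. Fix $h\in E$ and put $f(t)=\langle Ax_t,h\rangle$. For $\tau>0$, monotonicity between $x_t+\tau h$ and $x_s$ gives
$$(t-s)\frac{\langle A(x_t+\tau h)-Ax_t,z\rangle}{\tau}+\langle A(x_t+\tau h)-Ax_s,h\rangle\ge0.$$
The quotient is bounded and independent of $s$. Let $\beta_t$ be one of its limit points as $\tau\to0$. Then $f(s)\le f(t)+(t-s)\beta_t$ for all $s,t$, so $f$ is concave. Replacing $h$ by $-h$ shows that $f$ is convex as well. □

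## 3. MAIN RESULTS

### 3.1. Countable families

Let $E$ satisfy (3). Let $A_i:E\to E^*$ be finitely or countably many monotone $L_i$-Lipschitz operators, with $L_i>0$, and let $\bar x\in\bigcap_iVI(C,A_i)$. Choose $\eta_i>0$ with $\sum_i\eta_i=1$. Put $D=\bar x-C$ and $m_i=\max\{2L_i/c,\|A_i0\|\}$. Our construction is
$$\begin{cases}
Ga=\operatorname{argmax}_{u\in D}\big(\langle a,u\rangle-\tfrac12\|u\|^2\big),\quad a\in E^*,\\
T_i=A_i/m_i,\\
B_ix=T_i\big(x-G(B_ix)\big),\\
A=\sum_i\eta_iB_i.
\end{cases}\tag{5}$$
For $C=E$, the operator $B_i$ is the Yosida approximation of Brezis, Crandall and Pazy [3]. The maximization is the one in Fukushima's regularized gap function [7], with its base point fixed at $\bar x$.

**Remark 1.** *The construction is well defined, and $A$ is monotone and $c$-Lipschitz.*

By reflexivity and (3), the maximizer $Ga$ exists and is unique, and
$$\langle a,u\rangle-\tfrac12\|u\|^2+\tfrac c2\|u-Ga\|^2\le\langle a,Ga\rangle-\tfrac12\|Ga\|^2\qquad(u\in D).\tag{6}$$
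Adding two instances of (6) gives $\langle a-b,Ga-Gb\rangle\ge c\|Ga-Gb\|^2$. Thus $G$ is monotone and $(1/c)$-Lipschitz.

Since $T_i$ is $(c/2)$-Lipschitz, the map $a\mapsto T_i(x-Ga)$ is a $\frac12$-contraction of $E^*$. Its fixed point is $B_ix$. For $a=B_ix$ and $b=B_iy$ we have
$$\|a-b\|\le\tfrac c2\|x-y\|+\tfrac12\|a-b\|,$$
so $B_i$ is $c$-Lipschitz. Monotonicity of $T_i$ gives
$$\langle a-b,x-y\rangle\ge\langle a-b,Ga-Gb\rangle\ge0.\tag{7}$$

Finally, $\langle T_i\bar x,u\rangle\le0$ for $u\in D$. Hence $G(T_i\bar x)=0$ and $B_i\bar x=T_i\bar x$. It follows that
$$\|B_ix\|\le1+\|\bar x\|+\|x-\bar x\|,\tag{8}$$
so the series in (5) converges to a monotone $c$-Lipschitz operator.

**Theorem 1.** *Let $E$ be 2-uniformly convex, and let $A_i:E\to E^*$ be a countable family of monotone Lipschitz operators with a common solution $\bar x$ on $C$. Then the operator $A$ of (5) merges the family stably. Moreover, for $x\in C$ and $R=1+\|x-\bar x\|$,*
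$$g_{A_i}(x)\le m_i\left(\frac{2R\,g_A(x)}{\eta_i}+3R\sqrt{\frac{R\,g_A(x)}{\eta_i}}\right).\tag{9}$$

*Proof.* By convexity of $C$, every operator $S$ satisfies
$$\langle Sx,x-y\rangle\le\max\{1,\|x-y\|\}\,g_S(x)\qquad(x,y\in C).\tag{10}$$
Fix $x\in C$ and $i$. Put $a=B_ix$ and $\theta_i=\langle a,x-\bar x\rangle$.

**Step 1: Proof of (9).** Apply (7) with $y=\bar x$ and $b=T_i\bar x$. Since $Gb=0$, $\langle b,x-\bar x\rangle\ge0$ and $\langle b,Ga\rangle\le0$, we obtain $\theta_i\ge\langle a,Ga\rangle$. By (6),
$$\tfrac12\|Ga\|^2\le\theta_i,\qquad\langle a,u\rangle\le\theta_i+\tfrac12\|u\|^2\quad(u\in D).$$

Let $y\in C$ with $\|y-x\|\le1$. Taking $u=t(\bar x-y)$ gives $\langle a,\bar x-y\rangle\le\theta_i/t+tR^2/2$ for $0<t\le1$. Taking the infimum over $t$,
$$\langle a,\bar x-y\rangle\le\theta_i+R\sqrt{2\theta_i}.$$
Also $\|T_ix-a\|\le\frac c2\|Ga\|\le\frac12\sqrt{2\theta_i}$. Therefore
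$$\langle T_ix,x-y\rangle=\langle T_ix-a,x-y\rangle+\theta_i+\langle a,\bar x-y\rangle\le2\theta_i+3R\sqrt{\theta_i}.$$
All the $\theta_j$ are nonnegative, so (10) gives $\eta_i\theta_i\le\langle Ax,x-\bar x\rangle\le R\,g_A(x)$. This proves (9).

**Step 2: A reverse estimate.** Put $\delta=g_{T_i}(x)$ and $w=G(T_ix)=\bar x-y$, where $y\in C$. Monotonicity gives $\langle T_ix,x-\bar x\rangle\ge0$. By (6) with $u=0$, and by (10),
$$\tfrac12\|w\|^2\le\langle T_ix,\bar x-y\rangle\le\langle T_ix,x-y\rangle\le(R+\|w\|)\delta.$$
Thus $\|w\|\le2\delta+\sqrt{2R\delta}$. Moreover,
$$\|a-T_ix\|\le\tfrac c2\|Ga\|\le\tfrac c2\|w\|+\tfrac12\|a-T_ix\|,$$
so $\|a-T_ix\|\le\|w\|$. Consequently,
$$g_{B_i}(x)\le3g_{T_i}(x)+\sqrt{2R\,g_{T_i}(x)}.\tag{11}$$

**Step 3: Conclusion.** By (9), an approximating sequence for $A$ is approximating for every $A_i$. The converse follows from $g_A\le\sum_i\eta_ig_{B_i}$, from (11), and from dominated convergence using (8). Applying both implications to constant sequences gives (1). □

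### 3.2. Arbitrary families

The next lemma forces a monotone Lipschitz operator to have more zeros than those prescribed.

**Lemma 6.** *Let $X$ be a closed subspace of $E$ without type 2. Let $(w_\alpha)_{\alpha\in\Gamma}\subset E$, with $|\Gamma|=2^{\aleph_0}$, be weakly null along every sequence of distinct indices. Then there is a norm compact family $(d_\alpha)_{\alpha\in\Gamma}\subset X^*$ with the following property. Put $\rho(y)=\sup_\alpha|\langle d_\alpha,y\rangle|$ and*
$$\Delta=\{y+(1-\langle d_\alpha,y\rangle)w_\alpha:\ \alpha\in\Gamma,\ y\in X,\ \rho(y)\le1\}.$$
*Every monotone Lipschitz $A:E\to E^*$ that vanishes on $\Delta$ and on a neighbourhood of $0$ also vanishes at $x_\alpha:=\frac{11}{10}w_\alpha$ for some $\alpha$.*

*Proof.* **Step 1: Choice of the functionals.** We choose finite-dimensional subspaces $Y_n\subset X$ and finite subsets $F_n$ of the unit ball of $X^*$ by induction.

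The common kernel of $F_1\cup\dots\cup F_{n-1}$ has finite codimension in $X$, so it does not have type 2. Choose finitely many vectors $y_{n,j}$ in it with
$$\sum_j\|y_{n,j}\|^2=1,\qquad\mathbb E\Big\|\sum_j\varepsilon_jy_{n,j}\Big\|\ge n10^n.\tag{12}$$
Let $Y_n$ be their span. Choose $F_n$ so that $\max_{f\in F_n}\langle f,y\rangle\ge\frac12\|y\|$ on $Y_n$.

Each $F_n$ has at least two elements. So $\prod_nF_n$ is a compact metrizable space of cardinality $2^{\aleph_0}$ without isolated points. Identify it with $\Gamma$, and put
$$d_\alpha=\sum_n10^{-n}\alpha_n.$$
This depends continuously on $\alpha$, so the family is compact.

For $y\in Y_n$, the terms of index less than $n$ vanish at $y$. Hence $\rho(y)\le\frac{10}9\,10^{-n}\|y\|$. If also $\langle\alpha_n,y\rangle\ge\frac12\|y\|$, then
$$\langle d_\alpha,y\rangle-\tfrac1{10}\rho(y)\ge\big(\tfrac12-\tfrac19-\tfrac19\big)10^{-n}\|y\|\ge\tfrac14\,10^{-n}\|y\|.\tag{13}$$

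**Step 2: The values at the points $x_\alpha$.** Let $A$ be as in the statement, with Lipschitz constant $L$. Suppose that $a_\alpha:=Ax_\alpha\ne0$ for all $\alpha$.

Since $A$ vanishes on a ball of some radius $r>0$ about $0$, monotonicity gives $\langle a_\alpha,x_\alpha\rangle\ge r\|a_\alpha\|$. Thus $t_\alpha:=\langle a_\alpha,w_\alpha\rangle>0$.

For $\rho(y)\le1$, compare $x_\alpha$ with the point $-y+(1+\langle d_\alpha,y\rangle)w_\alpha$ of $\Delta$. Monotonicity gives $\langle a_\alpha,y\rangle\ge t_\alpha(\langle d_\alpha,y\rangle-\frac1{10})$. By scaling,
$$\langle a_\alpha,y\rangle\ge t_\alpha\big(\langle d_\alpha,y\rangle-\tfrac1{10}\rho(y)\big)\qquad(y\in X).\tag{14}$$

**Step 3: A category argument.** By Baire's theorem, there is $t>0$ such that $\Gamma_t=\{\alpha:t\le t_\alpha\le2t\}$ is dense in some cylinder of $\prod_nF_n$. Let this cylinder restrict only coordinates below $n_0$.

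Fix $n\ge n_0$ and $y\in Y_n$. The condition $\langle\alpha_n,y\rangle\ge\frac12\|y\|$ defines a nonempty open subset of the cylinder. It therefore holds for infinitely many $\alpha\in\Gamma_t$. For these $\alpha$, monotonicity, (13) and (14) give
$$\langle Ay,y-x_\alpha\rangle\ge\langle a_\alpha,y-x_\alpha\rangle\ge\tfrac t4\,10^{-n}\|y\|-3t.$$
Along a sequence of distinct such indices, $x_\alpha\to0$ weakly. Hence
$$\langle Ay,y\rangle\ge\tfrac t4\,10^{-n}\|y\|-3t\qquad(y\in Y_n).$$
Now (4) and (12) give $L\ge tn/4-3t$ for every $n\ge n_0$, which is impossible. □

**Theorem 2.** *Let $E$ be 2-uniformly convex, with density at least $2^{\aleph_0}$. The following are equivalent.*

*(a) For every $C$, every family of monotone Lipschitz operators $E\to E^*$ with a common solution on $C$ can be merged.*

*(b) Every nonempty closed convex subset of $E$ is the zero set of a monotone Lipschitz operator $E\to E^*$.*

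*(c) $E$ is isomorphic to a Hilbert space.*

*Proof.* (a)⇒(b). A closed convex set is an intersection of sets $\{x:\langle h,x\rangle\le\beta\}$. Each of these is the zero set of the monotone Lipschitz operator $x\mapsto(\langle h,x\rangle-\beta)_+h$. Apply (a) with $C=E$.

(b)⇒(c). Suppose that (c) fails. By Lemma 2, $E$ does not have type 2, and countably many vectors witness this. By Lemma 3, $E=X\oplus H$ with $X$ separable and without type 2.

The space $H$ has density at least $2^{\aleph_0}$. Take a Markushevich basis $(w_\alpha,w_\alpha^*)$ of $H$ with $\|w_\alpha\|=1$. Any weak cluster point of a sequence of distinct $w_\alpha$ is annihilated by all the $w_\beta^*$, so it is $0$. By reflexivity, such sequences are weakly null. Since $2^{\aleph_0}$ has uncountable cofinality, there is an index set $\Gamma$ of that cardinality on which $\|w_\alpha^*\|$ is bounded.

Take $d_\alpha$ from Lemma 6. Let $h_\alpha\in E^*$ equal $d_\alpha$ on $X$ and $w_\alpha^*$ on $H$, and put
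$$K=\{x:|\langle h_\alpha,x\rangle|\le1\text{ for all }\alpha\in\Gamma\}.$$
This closed convex set contains $\Delta$ and a neighbourhood of $0$. It contains no $x_\alpha$, since $\langle h_\alpha,x_\alpha\rangle=\frac{11}{10}$. By Lemma 6, (b) fails.

(c)⇒(a). Let $V$ be an isomorphism of $E$ onto a Hilbert space, and let $Z$ be the common solution set. The operator $A=V^*(I-P_{VZ})V$ is monotone and Lipschitz, and it vanishes on $Z$. If $x\in VI(C,A)$, take $y\in Z$ with $Vy=P_{VZ}Vx$. Then $0\ge\langle Ax,x-y\rangle=\|Vx-Vy\|^2$, so $x\in Z$. □

### 3.3. The exponent 2 cannot be increased

Let $W$ be reflexive, and let $\gamma$ be a continuous seminorm on $W$ that induces a strictly convex norm on $W/\ker\gamma$. Put
$$K=\{w:\gamma(w)\le1\},\qquad E=W\times W\times W^*\times\mathbb R,\qquad C=W\times W\times P,$$
where
$$P=\{(\zeta,t)\in W^*\times\mathbb R:\ t+\langle\zeta,w\rangle\ge0\text{ for all }w\in K\}.$$
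By the bipolar theorem, the dual cone of $P$ is $Q=\{(u,s)\in W\times\mathbb R:\gamma(u)\le s\}$.

Identify $E^*$ with $W^*\times W^*\times W\times\mathbb R$, and define
$$A_1(x_1,x_2,\zeta,t)=(-\zeta,0,x_1,1),\qquad A_2(x_1,x_2,\zeta,t)=(0,-\zeta,x_2,1).\tag{15}$$
These affine operators have skew linear parts, so they are monotone. A point of $C$ solves the inequality for $A_j$ exactly when $\zeta=0$, $t=0$ and $(x_j,1)\in Q$. The common solution set is therefore $K\times K\times\{0\}$.

Given any $A:E\to E^*$ and $x\in W\times W$, write
$$A(x,0)=(Tx,u(x),s(x)),\qquad Tx=(T^1x,T^2x).$$
Then $(x,0)\in VI(C,A)$ exactly when $Tx=0$ and $(u(x),s(x))\in Q$. So an operator that merges (15) satisfies
$$Tx=0\ \text{ and }\ \gamma(u(x))\le s(x)\quad\Longleftrightarrow\quad x\in K\times K.\tag{16}$$

**Lemma 7.** *Let $A:E\to E^*$ be monotone and Lipschitz and satisfy (16). Put*
$$U_1w=T^1(w,0)-T^1(-w,0),\qquad U_2w=T^2(0,w)-T^2(0,-w).$$
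*Then $U_1,U_2:W\to W^*$ are monotone and Lipschitz and vanish on $K$. For at least one $j$, we have $\langle U_jw,w\rangle>0$ for all $w\notin K$.*

*Proof.* The first assertion is immediate. Suppose that $\langle U_jw_j,w_j\rangle\le0$ with $w_j\notin K$, for both $j=1$ and $j=2$.

**Step 1: Reduction to an affine map of the plane.** The set $M=T^{-1}(0)$ is convex and contains $K\times K$, which is a neighbourhood of $0$. Hence $\langle Tx,x\rangle\ge r\|Tx\|$ for some $r>0$ and all $x$. It follows that $\pm(w_1,0)$ and $\pm(0,w_2)$ belong to $M$. By Lemma 5, applied to $M\times\{0\}$, the maps $u$ and $s$ are affine on $M$.

Identify $(a,b)\in\mathbb R^2$ with $\big(aw_1/\gamma(w_1),\,bw_2/\gamma(w_2)\big)$. In this plane, $K\times K$ is the square $[-1,1]^2$. The set $M$ contains this square and, for all small $\tau>0$, the four points
$$(\pm(1+\tau),0),\qquad(0,\pm(1+\tau)).\tag{17}$$
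Let $\Lambda:\mathbb R^2\to(W/\ker\gamma)\times\mathbb R$ be the affine map that agrees with $(u\bmod\ker\gamma,\,s)$ on the part of $M$ in this plane. Regard $Q$ as a cone in the quotient, where it contains no line. By (16), $\Lambda$ maps the square into $Q$ and the points (17) outside $Q$.

**Step 2: Use of strict convexity.** Compose $(u,s)\mapsto\gamma(u)-s$ with $\Lambda$. The resulting convex function is nonpositive on the square. By continuity it vanishes at $(\pm1,0)$, so it vanishes on both edges $a=\pm1$. By strict convexity, $\Lambda$ maps each of these edges into a ray from the origin.

The vector $v=\Lambda(0,1)-\Lambda(0,0)$ is nonzero, because $\Lambda(0,0)\in Q$ and $\Lambda(0,1+\tau)\notin Q$. The images of both edges have direction $v$, so both lie in the line $\mathbb Rv$. Hence $\Lambda(\mathbb R^2)\subset\mathbb Rv$.

Now $Q\cap\mathbb Rv$ is a half-line, so the complement of $\Lambda^{-1}(Q)$ is convex. This complement contains $(\pm(1+\tau),0)$ but not their midpoint, a contradiction. □

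**Theorem 3.** *Let $2<q<\infty$ and $1/p+1/q=1$. Consider the $q$-uniformly convex and uniformly smooth space $E=\ell_p(\Gamma)\oplus_q\ell_q(\Gamma)$. In each case below there are a closed convex cone $C$ and two continuous affine monotone operators $E\to E^*$, with a common solution on $C$, that have the stated property.*

*(i) If $\Gamma=\mathbb N$, no operator merges them stably.*

*(ii) If $|\Gamma|=2^{\aleph_0}$, no operator merges them.*

*Proof.* Take $W=\ell_p(\Gamma)$. Then $E$ is isometric to $(W\oplus_pW)\oplus_qW^*\oplus_q\mathbb R$, and we use the operators (15).

(i) Let $\gamma$ be the norm of $W$, so that $P=\{(\zeta,t):\|\zeta\|\le t\}$. Suppose that $A$ merges (15) stably. The definition of the gap gives
$$g_A(x,0)\le\|Tx\|+\big(\|u(x)\|-s(x)\big)_+,\qquad g_{A_j}(x,0)\ge\tfrac12(\|x_j\|-1).\tag{18}$$
For the second inequality, test with $(x,\zeta,\frac12)$, where $\|\zeta\|=\frac12$ and $\langle\zeta,x_j\rangle=-\frac12\|x_j\|$.

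Let $\widehat W$ be an ultrapower of $W$ along a free ultrafilter on $\mathbb N$. It is uniformly convex, and its dual is the ultrapower of $W^*$ (see [9]). Applying $A$ termwise gives a monotone Lipschitz operator $\widehat A$ on $\widehat W\times\widehat W\times\widehat W^*\times\mathbb R$.

We claim that $\widehat A$ satisfies (16), with $\gamma$ the norm of $\widehat W$. The implication from right to left holds because points of the unit ball of $\widehat W$ have representatives in the unit ball of $W$. Conversely, suppose that the left side holds at a point represented by $\{x^n\}$. By (18), some subsequence of $\{(x^n,0)\}$ is approximating for $A$. We may choose it so that the norms $\|x_j^n\|$ converge to their ultrafilter limits. By stability and (18), these limits are at most $1$. This proves the claim.

Apply Lemma 7 to $\widehat A$. For some $j$, the ultrapower of $U_j$ satisfies $\langle\widehat U_jw,w\rangle>0$ whenever $\|w\|=2$. Hence
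$$\inf\{\langle U_jw,w\rangle:\ w\in W,\ \|w\|=2\}>0.$$
By Lemma 4, $\ell_p$ has type 2, which is false.

(ii) Write $W=\ell_p\oplus_p\ell_p(\Gamma)$, with elements $(y,z)$. Apply Lemma 6 in $W$, with $X=\ell_p$ and with $w_\alpha$ the unit vectors of the second summand. Let $\{d^k\}_{k\ge1}$ be a dense sequence in $\{d_\alpha\}$. Define a continuous seminorm by
$$\gamma(y,z)^2=\frac56\left[\sup_\alpha|\langle d_\alpha,y\rangle+z_\alpha|^2+\frac1{25}\Big(\|z\|_p^2+\sum_k2^{-k}\langle d^k,y\rangle^2\Big)\right].$$

Suppose that $\gamma$ takes the same value at two points and at their midpoint. Then each convex summand satisfies the midpoint inequality with equality. So the two points have the same $z$ and the same values $\langle d^k,y\rangle$, and their difference lies in $\ker\gamma$. Thus $\gamma$ is strictly convex on the quotient.

On $\Delta$ we have $\gamma^2\le\frac56\big(1+\frac{4+1}{25}\big)=1$, while $\gamma(x_\alpha)^2\ge\frac56\cdot\frac{121}{100}>1$. So $K$ contains $\Delta$ and a neighbourhood of $0$, but no $x_\alpha$.

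If $A$ merged (15), Lemma 6 would give each of $U_1,U_2$ a zero outside $K$. This contradicts Lemma 7. □

## 4. APPLICATION

Theorem 1 supplies the operator needed in [12]. Let $E$ satisfy (3) and be uniformly smooth, with duality map $J$. Put $\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$, and let $\Pi_Sx$ minimize $\phi(\cdot,x)$ over a closed convex set $S$. Inequality (3) gives $\phi(x,y)\ge c\|x-y\|^2$.

A map $U$ with nonempty fixed point set $F(U)$ is *relatively nonexpansive* if $\phi(z,Ux)\le\phi(z,x)$ for all $z\in F(U)$ and all $x$, and if $F(U)$ contains every weak limit of a sequence with $\|x_n-Ux_n\|\to0$.

**Corollary 1.** *In such a space, let $U:E\to E$ be relatively nonexpansive. Let $A_i:E\to E^*$, $i\in\mathbb N$, be monotone and Lipschitz, and suppose that $\Omega=F(U)\cap\bigcap_iVI(C,A_i)\ne\emptyset$. Take $A$ from (5), $\alpha,\mu\in(0,1)$ and $x_0\in C_0=C$, and set*
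$$\begin{cases}
y_n=\Pi_CJ^{-1}(Jx_n-\mu Ax_n),\\
H_n=\{x:\langle Jx_n-\mu Ax_n-Jy_n,x-y_n\rangle\le0\},\\
z_n=\Pi_{H_n}J^{-1}(Jx_n-\mu Ay_n),\\
w_n=J^{-1}\big((1-\alpha)Jx_n+\alpha JUz_n\big),\\
C_{n+1}=\{z\in C_n:\phi(z,w_n)\le\phi(z,x_n)-\alpha(1-\mu)(\phi(z_n,y_n)+\phi(y_n,x_n))\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}$$
*Then $x_n\to\Pi_\Omega x_0$ in norm.*

*Proof.* Theorem 1 of [12] treats this scheme for one monotone $L$-Lipschitz operator $A$, with $0<\mu<c/L$ and with $1-\mu L/c$ in place of $1-\mu$. It gives norm convergence to the generalized projection of $x_0$ onto $F(U)\cap VI(C,A)$, provided this set is nonempty. By Remark 1 we may take $L=c$, and by our Theorem 1 the set is $\Omega$. □

No uniform bound on the constants $L_i$ is needed.

## 5. NUMERICAL EXAMPLE

The following example can be computed exactly.

**Example 1.** Let $E=C=\ell_2$, so that $c=1$ and $g_A(x)=\|Ax\|$. Put
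$$S(x_1,x_2,x_3,x_4,\dots)=(-x_2,x_1,-x_4,x_3,\dots),\qquad A_1=S,\quad A_2=-S.$$
The only common solution is $0$. In (5) we have $G=I$ and $m_1=m_2=2$. This gives $B_1=(I+2S)/5$ and $B_2=(I-2S)/5$, so equal weights give $A=I/5$. Table 1 lists the gaps at the unit vectors $e_n$.

**Table 1.** Operators associated with Example 1

| Operator | Solution set | Gap at $e_n$ |
|---|---|---|
| $A_1$ or $A_2$ | $\{0\}$ | $1$ |
| $(A_1+A_2)/2$ | $\ell_2$ | $0$ |
| (2), with $h_{2n-1}=-e_n$, $h_{2n}=e_n$, $\beta_n=0$ | $\{0\}$ | $4^{-n}$ |
| (5) | $\{0\}$ | $1/5$ |

The average creates false solutions. Formula (2) has the right solutions but creates a false approximating sequence. Construction (5) creates neither.

## 6. CONCLUDING REMARKS

The operator required in [12] exists, and the 2-uniform convexity assumed there cannot be weakened to $q$-uniform convexity for any $q>2$. By (2), the failures in Theorem 2 and Theorem 3(ii) require nonseparable spaces. The stable conclusion of Theorem 1 and its failure in Theorem 3(i) already concern separable ones.

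Three limits of these results should be noted. Construction (5) does not depend on $\bar x$ when $C$ is an affine subspace, but for general $C$ it uses one common solution and is therefore an existence result. Theorem 3 excludes operators defined on all of $E$, and we have not treated operators defined only on $C$. Finally, Theorem 2 covers all nonseparable 2-uniformly convex spaces under the continuum hypothesis, but we have not decided the case of uncountable density below $2^{\aleph_0}$.

## REFERENCES

[1] D. Azagra and J. Ferrera, *Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function*, Proc. Amer. Math. Soc. 130 (2002), 3687–3692.

[2] T. Boudou, B. Le Bars, N. Gupta and A. Bellet, *Dangerous liaisons of convex learning and non-affine aggregation*, arXiv:2606.28123 (2026).

[3] H. Brezis, M. G. Crandall and A. Pazy, *Perturbations of nonlinear maximal monotone sets in Banach space*, Comm. Pure Appl. Math. 23 (1970), 123–144.

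[4] Y. Censor, A. Gibali and S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms 59 (2012), 301–323.

[5] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[6] M. Fabian, P. Habala, P. Hájek, V. Montesinos and V. Zizler, *Banach Space Theory*, Springer, New York, 2011.

[7] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Program. 53 (1992), 99–110.

[8] N. T. T. Ha, T. T. H. Thanh, N. N. Hai, H. D. Manh and B. V. Dinh, *A note on the combination of equilibrium problems*, arXiv:1904.06013 (2019).

[9] S. Heinrich, *Ultraproducts in Banach space theory*, J. Reine Angew. Math. 313 (1980), 72–104.

[10] F. Kohsaka and W. Takahashi, *The set of common fixed points of an infinite family of relatively nonexpansive mappings*, in Banach and Function Spaces II, Yokohama Publishers, Yokohama, 2008, 361–373.

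[11] S. Kwapień, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math. 44 (1972), 583–595.

[12] M. S. Minjibir, O. O. Osisiogu and U. V. Nnyaba, *An iterative algorithm for approximating solutions of variational inequality and fixed point problems in Banach spaces*, J. Nigerian Math. Soc. 38 (2019), no. 3, 391–408.

[13] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. 16 (1991), 1127–1138.
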